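# Limits of Hard-Constrained Force Allocation: A Continuity Threshold and Sharp Gain Bounds for Flat Stances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks with hard second-order cone (SOC) constraints, such as SOC-Net, approximate continuous feasible maps. We show that the contact force allocation task used to evaluate SOC-Net has no continuous exact solution once its inputs extend to the slip limit. For non-collinear point contacts on flat ground with a common friction coefficient, such a solution exists if and only if the support polygon is a triangle. For every such stance, the least worst-case wrench error of a feasible $L$-Lipschitz map, over the attainable wrenches in a ball about the origin, is $\Theta(L^{-2})$. The lower bound holds for every architecture, and SOC-Nets attain it up to a constant. The upper bound extends to uneven stances in general position that admit no internal force, whereas a degenerate three-contact stance has the rate $\Theta(L^{-1})$. On flat stances, wrenches at distance $\gamma$ from the limit can be allocated exactly with optimal Lipschitz constant $\Theta(\gamma^{-1/2})$. On the SOC-Net benchmark, projecting any fixed continuous backbone onto the exact solutions instead costs $\Omega(\gamma^{-1})$.

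**Keywords:** hard-constrained neural networks, friction cones, force allocation, continuous selections, lower bounds

## 1. Introduction

Learned controllers are often expected to respect physical limits at every input. They are also expected to vary moderately with that input, because their gain determines how measurement noise reaches the actuators. Contact force allocation involves both demands. A desired force and torque, together called a wrench, must be divided among several contacts, and each contact force must lie in a friction cone (Boyd and Wegbreit, 2007).

Hard-constrained networks meet the first demand through their architecture. HardNet (Min and Azizan, 2024) and CAffNet (Zhao et al., 2026) use projections, and RAYEN (Tordesillas et al., 2023) scales along rays from an interior point. SOC-Net (Oh et al., 2026) handles separable SOC constraints and, under regularity conditions, approximates every *continuous* feasible target. Its force allocation benchmark enforces four friction cones and leaves the wrench equations in the loss. Its authors ask for an extension to non-separable constraints, and enforcing those equations is a natural first case. We study what either design can achieve.

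Existing regularity results do not answer this question. Polyhedral constraints with a varying right-hand side move in a Lipschitz way (Hoffman, 1952; Walkup and Wets, 1969), which covers linearized contact models such as that of Caron et al. (2015). Strictly feasible SOC constraints admit smooth controllers (Mestres and Cortés, 2023, Prop. 5.1), but that result gives no gain bound near the loss of feasibility. The general convex error bound of Robinson (1975) degrades as the inverse of the feasibility margin. Linear maps of non-polyhedral convex sets can fail to be open (Papadopoulou, 1977), so continuity is not automatic. To our knowledge, neither the stances on which it fails nor the optimal gain has been determined.

Our lower bounds start from the classical description of planar sliding by a center of rotation (Goyal et al., 1991). The idea of examining extreme load distributions comes from the mechanics of pushing (Peshkin and Sanderson, 1988). Our upper bounds use a barrier, as in grasp force optimization (Buss et al., 1996; Han et al., 2000), together with the shift variable of a phase-I method (Boyd and Vandenberghe, 2004). The new part of that construction is its sensitivity estimate.

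We make three contributions.

- We prove that a flat stance with a common friction coefficient has a continuous exact allocation precisely when its support polygon is a triangle. Hence no continuous network can enforce both the cones and the wrench equations of the SOC-Net benchmark up to the slip limit.
- We determine the optimal trade-off between gain and error for all such stances and for an open class of uneven ones. We also find the worst rate over stances without internal forces. SOC-Nets attain these rates.
- We show that, on the benchmark, enforcing the wrench equations by projection needs at least the square of the optimal gain.

## 2. Problem Formulation

Consider $p$ contacts at positions $r_i\in\mathbb R^3$, with unit normals $n_i$ and friction coefficients $\mu_i>0$. The output $y=(f_1,\dots,f_p)$ must lie in $\mathcal S=\prod_i\mathcal C_i$ and produces the wrench $Gy=(F,\tau)$, where

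$$
\mathcal C_i=\{f:\|f-(n_i^\top f)n_i\|\le\mu_i\,n_i^\top f\},\qquad Gy=\Big(\sum_i f_i,\ \sum_i r_i\times f_i\Big).
$$

Let $M_i$ be the invertible $3\times3$ lifting that sends $f$ to $\mu_in_i^\top f$ and its two tangential coordinates. Then $M=\operatorname{blkdiag}(M_i)$ maps $\mathcal S$ onto a product $\mathcal K$ of Lorentz cones, so these constraints are separable in the sense of Oh et al. (2026).

**Assumption 1 (Stance).** The contacts are not all collinear, and there is no feasible internal force: $\ker G\cap\mathcal S=\{0\}$.

We call such a configuration a *stance*. The map $G$ is then onto, and compactness gives $\|y\|\le C\|Gy\|$ on $\mathcal S$. The wrench cone $\mathcal W=G\mathcal S$ is therefore closed. Throughout, $c,C>0$ and all implied constants depend only on the stance.

We distinguish three properties.

- A stance is *flat* if all contacts lie in the plane $z=0$, all normals point upward, and all $\mu_i$ equal one value $\mu$. Its *support polygon* is the convex hull of the contacts.
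- It is in *general position* if no three contacts are collinear and, for all distinct $i,j,k$, neither of $\pm(r_j-r_i)$ lies on $\partial\mathcal C_i$ and $\operatorname{span}(r_j-r_i,r_k-r_i)$ is not tangent to $\mathcal C_i$ along a ray.
- Two contacts at distinct positions form a *tipping edge* if $\pm(r_j-r_i)$ lie outside both of their cones and some rotation about their line gives each other contact $k$ a velocity $w_k$ with $w_k^\top f>0$ on $\mathcal C_k\setminus\{0\}$.

The last two conditions are open. The *benchmark* of Oh et al. (2026) is the flat stance with $\mu=0.6$ at the corners of a unit square centered at the origin.

The input set is $\mathcal X=\{x\in\mathcal W:\|x\|\le2\}$. Its subset $\mathcal X_\gamma$ consists of the wrenches whose $\gamma$-ball lies in $\mathcal W$. An *allocation* is any map $g:\mathcal X\to\mathcal S$. Its *error* is $\sup_x\|Gg(x)-x\|$, it is *exact* if this is zero, and its *gain* is its Lipschitz constant. For $0<\alpha\le1$, define

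$$
L_\alpha(\varepsilon)=\inf\Big\{\sup_{x\ne x'}\frac{\|g(x)-g(x')\|}{\|x-x'\|^\alpha}:\ g\text{ is an allocation with error at most }\varepsilon\Big\}.
$$

**Remark 1.** Two reductions change only constants.

First, replacing $g(x)$ by $g(\beta x)/\beta$ changes the radius of $\mathcal X$. Lower bounds may therefore use any bounded subset of $\mathcal W$.

Second, in a flat stance, a force can be split among the vertices of the support polygon using fixed barycentric weights. This linear operation preserves feasibility and the wrench. Conversely, the other contacts can be assigned zero force. We may thus assume that the contacts are exactly the vertices. The stance is then in general position, and every edge of the polygon is a tipping edge.

## 3. Sliding Wrenches and the Shifted Barrier Allocation

We use two constructions. Sliding wrenches force an allocation to move, and a shifted barrier moves no faster than necessary.

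### 3.1 Sliding wrenches

For a flat stance, regard $r_i$ as a point of $\mathbb R^2$ and write $f_i=(t_i,N_i)$, where $N_i$ is the normal load. Let $J$ be the rotation by $90^\circ$. For a point $o$ other than a contact, put $d_i=\|r_i-o\|$ and $e_i=(r_i-o)/d_i$. The torque about the vertical axis through $o$ is a linear function $\tau_o$ of the wrench, and every feasible $y$ satisfies

$$
\tau_o(Gy)=\sum_i d_i\,(Je_i)^\top t_i\le\mu\sum_i d_iN_i. \tag{1}
$$

Equality holds for $f_i=N_i(\mu Je_i,1)$. We call the wrench of these forces the *sliding wrench* $x(N,o)$.

Suppose that $N$ uniquely maximizes $\sum_i d_iN_i$ among nonnegative loads with the same total and the same center of pressure. Then (1) forces every exact allocation to use $N$ at $x(N,o)$. When the polygon has at least four vertices, this maximizer switches as $o$ moves.

### 3.2 Shifted barrier allocation

Let $A=GM^{-1}$, let $\mathbf e\in\mathcal K$ have the cone axis $(1,0,0)$ in every block, and put $y_0=M^{-1}\mathbf e$. Then $x_0=Gy_0$ is interior to $\mathcal W$. Writing $v_i=(v_{i0},\bar v_i)$, define

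$$
(v,s)=\arg\min\{s+\varepsilon\Phi(v):\ v\in\operatorname{int}\mathcal K,\ Av=x+sx_0\},\qquad \Phi(v)=-\tfrac12\sum_i\log\big(v_{i0}^2-\|\bar v_i\|^2\big), \tag{2}
$$

and

$$
\phi_\varepsilon(x)=M^{-1}v-sy_0,\qquad g_\varepsilon(x)=\phi_\varepsilon(x)+p\varepsilon y_0. \tag{3}
$$

By construction, $G\phi_\varepsilon(x)=x$. Appendix A shows that these maps are smooth and that $g_\varepsilon$ is feasible on $\mathcal X$.

The shift $s$ makes $v$ constant along the direction $x_0$. Moving the input toward the slip limit in this direction therefore changes the forces only by a multiple of $y_0$. Theorem 3 shows that projections must instead redistribute the load abruptly near the limit.

## 4. Gain, Continuity, and Projection Layers

All bounds below hold for sufficiently small $\varepsilon$ and $\gamma$. Proofs are in Appendices B–D.

**Theorem 1 (Optimal gain).** *Let Assumption 1 hold.*

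1. *We have $L_1(\varepsilon)\le C/\varepsilon$, and there is a three-contact stance with $L_1(\varepsilon)\ge c/\varepsilon$.*
2. *If the stance is flat or in general position, then $L_1(\varepsilon)\le C/\sqrt\varepsilon$.*
3. *If the stance is flat or has a tipping edge, then $L_1(\varepsilon)\ge c/\sqrt\varepsilon$.*

*SOC-Nets with one-hidden-layer $\tanh$ backbones attain both upper bounds on $L_1(\varepsilon)$. Statements 1–3 also hold, with $\gamma$ in place of $\varepsilon$, for the least gain of a map $g:\mathcal X_\gamma\to\mathcal S$ with $Gg(x)=x$.*

On a flat stance, no architecture can therefore improve on SOC-Net's trade-off between gain and error by more than a constant. The cost comes from feasibility, since the unconstrained linear map $G^+x$ has zero error.

**Theorem 2 (Continuity threshold).** *Consider a flat stance and $0<\alpha\le1$.*

1. *If the support polygon is a triangle, then $L_\alpha(\varepsilon)=\Theta(\max\{1,\varepsilon^{1/2-\alpha}\})$. Some exact allocation is Hölder continuous with exponent $1/2$, and none has a larger exponent.*
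2. *If the polygon has at least four vertices, then $L_\alpha(\varepsilon)=\Theta(\varepsilon^{-\alpha/2})$, and no exact allocation is continuous. For every allocation with error at most $\varepsilon$, there are two wrenches within distance $C\sqrt\varepsilon$ at which its normal loads differ by at least $c$.*

For the benchmark on $\mathcal X$, no optimal solution map is among the targets covered by SOC-Net's universal approximation theorem. Every continuous feasible network has positive mean squared error under every input distribution with full support.

The theorem also limits non-separable extensions. Adding $\|Gy-x\|\le0$ to the benchmark gives a system with a constant lifting matrix, an affine offset, and a solution for every $x\in\mathcal X$. No continuous map satisfies this system.

With a margin $\gamma$, continuous exact maps exist, and one may try to obtain them from a layer. Put $\mathcal S(x)=\{y\in\mathcal S:Gy=x\}$.

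**Theorem 3 (Projection layers).** *For the benchmark, let $\mathcal P(x,y)\in\mathcal S(x)$ satisfy $\mathcal P(x,y)=y$ whenever $y\in\mathcal S(x)$.*

1. *For each small $\gamma$, there is a $y$ such that $\mathcal P(\cdot,y)$ has gain at least $c/\gamma$ on $\mathcal X_\gamma$.*
2. *Suppose that $\mathcal P(x,\cdot)$ is the nearest-point projection for a fixed inner product. For every continuous backbone $f:\mathcal X\to\mathbb R^{12}$, the map $x\mapsto\mathcal P(x,f(x))$ has gain at least $c/\gamma$ on $\mathcal X_\gamma$, for all $\gamma$ below a threshold depending on $f$ and the inner product.*

Statement 2 covers the minimum-norm allocation, the Euclidean projection of HardNet-Cvx, and SOC-Net's lifted projection applied to the enlarged system. In comparison, $\phi_\varepsilon$ with $\varepsilon$ proportional to $\gamma$ is exact and feasible on $\mathcal X_\gamma$ with gain $O(\gamma^{-1/2})$.

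## 5. Examples

### 5.1 The four-contact benchmark

Rotate the coordinates so that the contacts are at $(\pm\rho,0)$ and $(0,\pm\rho)$, with $\rho=1/\sqrt2$. For $0\le\sigma\le1/\sqrt2$, put $\chi=\sqrt{1-\sigma^2}$. Let $y^+(\sigma)$ apply the forces $\frac12(\mu\sigma,\pm\mu\chi,1)$ at $(\pm\rho,0)$ and no force elsewhere. Let $y^-(\sigma)$ be its rotation by $90^\circ$. Their wrenches are

$$
x^+(\sigma)=(\mu\sigma,0,1;\,0,0,\mu\rho\chi),\qquad x^-(\sigma)=(0,\mu\sigma,1;\,0,0,\mu\rho\chi).
$$

Each combines a nearly maximal twist with a small push along one diagonal.

For feasible $y$, let $m(y)$ be the total normal load at $(0,\pm\rho)$. Apply (1) with $o=(0,\rho\sigma/\chi)$. The distances are $\rho/\chi$ at $(\pm\rho,0)$ and $\rho\mp\rho\sigma/\chi$ at $(0,\pm\rho)$. Multiplying by $\chi$ and rearranging gives

$$
\mu\rho(1-\chi)\,m(y)\le\mu\rho F_z-\rho\sigma F_x-\mu\sigma\tau_x-\chi\tau_z .
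$$

The right side vanishes at $x^+(\sigma)$ and is a linear functional of norm at most $\sqrt{1.18}$. Since $1-\chi\ge\sigma^2/2$, for $\sigma>0$ we obtain

$$
m(y)\le5.2\,\|Gy-x^+(\sigma)\|/\sigma^2. \tag{4}
$$

An exact allocation must thus put the whole load on one diagonal at $x^+(\sigma)$, and on the other at $x^-(\sigma)$. Yet $\|x^+(\sigma)-x^-(\sigma)\|\le0.85\,\sigma$.

Now let $g$ have error $\varepsilon$ and gain at most $L$, where $L\ge2$. The difference between the two diagonal loads is a linear functional of $y$ of norm $2$. By (4), it is at least $1-11\varepsilon/\sigma^2$ at $g(x^+)$. By symmetry, it is at most the negative of this number at $g(x^-)$. Hence $0.85\,\sigma L\ge1-11\varepsilon/\sigma^2$, and choosing $\sigma=0.8/L$ gives

$$
\varepsilon\ge\frac1{54L^2}.
$$

Oh et al. (2026) generate data using at most $80\%$ of the available friction. Their inputs have a positive margin, so this bound does not contradict their experiments. It describes what happens as that margin is removed.

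### 5.2 A stance with the worst rate

Take contacts at $(1,0,0)$, $(-1,0,0)$ and $(0,1,0)$, all with normal $(1,0,1)/\sqrt2$ and $\mu=1$. Assumption 1 holds because the normals agree. Each cone is

$$
\{f:\ f_y^2\le2f_xf_z,\ f_x\ge0,\ f_z\ge0\},
$$

which is tangent to the plane of the contacts. The feasible outputs

$$
y=\big((1,\sigma,\tfrac{\sigma^2}2),\ 0,\ (2\sigma,0,0)\big),\qquad y'=\big(0,\ (1+2\sigma,\sigma,\tfrac{\sigma^2}2),\ 0\big)
$$

satisfy $\|Gy-Gy'\|=\sigma^2$.

Let $g$ have error at most $\varepsilon$, and consider the forces $g(Gy)$. The wrench determines the three components $f_{iz}$ linearly, so they are within $C\varepsilon$ of $(\sigma^2/2,0,0)$. The cone inequalities give $|f_{2y}|,|f_{3y}|\le C\sqrt\varepsilon$. Therefore

$$
f_{1x}\ge\frac{f_{1y}^2}{2f_{1z}}\ge\frac{(\sigma-C\sqrt\varepsilon)^2}{\sigma^2+C\varepsilon}\ge\frac34
$$

when $\sigma=K\sqrt\varepsilon$ with $K$ a large constant.

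At $Gy'$, the same argument gives $f_{2x}\ge3/4$, and so $f_{1x}\le1/4+2\sigma+\varepsilon\le1/2$. The allocation changes by at least $1/4$ over a distance $K^2\varepsilon$. Thus $L_1(\varepsilon)\ge c/\varepsilon$.

## 6. Conclusion

On flat ground with a common friction coefficient, a fourth corner of the support polygon rules out continuous exact force allocation. Among feasible maps with gain $L$, the best error is $\Theta(L^{-2})$, and SOC-Net is expressive enough to attain it. On the benchmark, enforcing the wrench equations by projection is quadratically worse than necessary.

Our upper bounds concern expressiveness. They do not bound the width of the backbone or show that training finds it, and evaluating (2) directly requires a convex solve. A solver-free exact allocation with gain $O(\gamma^{-1/2})$ would be a useful next step.

### Generative AI Use

The text and proofs were produced by an AI system. No numerical experiments were run.

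## Appendix A. Estimates for the shifted barrier

### A.1 Optimality conditions

Problem (2) is feasible for every $x\in\mathbb R^6$: take $v=A^+x+s\mathbf e$ with $s$ large. Feasible values of $s$ are bounded below. Otherwise $-x_0\in\mathcal W$, which contradicts Assumption 1. Since $\|v\|\le C(\|x\|+|s|)$, the objective has compact sublevel sets. The Hessian $H=\nabla^2\Phi(v)$ is positive definite, so the minimizer is unique and is smooth in $(x,\varepsilon)$.

There is a multiplier $\lambda\in\mathbb R^6$ with

$$
z:=A^\top\lambda=-\varepsilon\nabla\Phi(v)=\varepsilon Hv,\qquad \lambda^\top x_0=1. \tag{5}
$$

Write $\bar v_i=\|\bar v_i\|u_i$ with $\|u_i\|=1$, and set

$$
a_i=v_{i0}+\|\bar v_i\|,\qquad b_i=v_{i0}-\|\bar v_i\|,\qquad E_i^\pm=\tfrac1{\sqrt2}(1,\pm u_i),\qquad E_i^0=(0,Ju_i).
$$

In the orthonormal frame $(E_i^+,E_i^0,E_i^-)$, the Lorentz form is $2\xi_+\xi_--\xi_0^2$. Direct differentiation gives, in this frame,

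$$
v_i=\tfrac1{\sqrt2}(a_i,0,b_i),\qquad z_i=\tfrac\varepsilon{\sqrt2}(a_i^{-1},0,b_i^{-1}),\qquad H_i=\operatorname{diag}\big(a_i^{-2},(a_ib_i)^{-1},b_i^{-2}\big). \tag{6}
$$

Write $\|d\|_H^2=d^\top Hd$, so that $\|v\|_H^2=p$. We have $z\in\mathcal K$ and $z^\top\mathbf e=1$. Hence $b_i\ge\varepsilon/2$ and $\|z\|\le\sqrt2$. Since $A^\top$ is injective, $\|\lambda\|\le C$. Multiplying the constraint in (2) by $\lambda$ gives

$$
s=p\varepsilon-\lambda^\top x. \tag{7}
$$

From now on, let $x\in\mathcal X$ and $\varepsilon\le1$. The functional $\lambda$ is nonnegative on $\mathcal W$, so $-C\le s\le p\varepsilon$. Thus $g_\varepsilon$ is a uniformly bounded allocation with error $p\varepsilon\|x_0\|$, and $\varepsilon/2\le b_i\le a_i\le C$. By (6), every vector $d$ satisfies

$$
\|d_i\|\le a_i\|d\|_H,\qquad \operatorname{dist}(d_i,\mathbb RE_i^+)\le C\sqrt{b_i}\,\|d\|_H. \tag{8}
$$

### A.2 Three contacts and two contacts

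Both lemmas assume general position. Let $A_i$ be the $i$th block of three columns of $A$.

**Lemma 4.** *Let $\eta$ be the third largest $a_i$. For every unit vector $\dot x$, there is a $d$ with $Ad\in\dot x+\mathbb Rx_0$ and $\|d\|_H\le C/\sqrt{\eta\varepsilon}$.*

*Proof.* Label the contacts so that $a_1,a_2,a_3\ge\eta$. Let $T$ have the six columns $A_iE_i^+$ and $A_iE_i^0$ for $i\le3$. We first show that $\dim\ker T^\top\le1$ for every choice of the unit vectors $u_i$.

A vector $(V,\Omega)\in\ker T^\top$ defines the rigid velocity field $V+\Omega\times r$. Its value at $r_i$ is a multiple of $\nu_i=M_i^\top E_i^-$, which is normal to a tangent plane of $\mathcal C_i$. By general position, $\nu_i$ has a nonzero projection $\bar\nu_i$ onto the plane of the three contacts.

Projecting the velocity field onto that plane gives a planar rigid motion. If this motion is zero, then the three velocities vanish, and so $(V,\Omega)=0$.

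Suppose that the kernel has dimension at least two. Some nonzero element then has zero velocity at $r_1$. Its planar motion is a nonzero rotation about $r_1$, so $\bar\nu_3\perp r_3-r_1$. The same argument at $r_2$ gives $\bar\nu_3\perp r_3-r_2$. Hence $\bar\nu_3=0$, a contradiction.

It follows that the matrix $[T,x_0]$ is onto whenever $T^\top\lambda=0$ and $\lambda^\top x_0=1$. Let $\sigma_6$ denote its sixth singular value. The function $\sigma_6+\|T^\top\lambda\|$ is continuous and positive on the compact set

$$
\{(u_1,u_2,u_3,\lambda):\ \|u_i\|=1,\ \|\lambda\|\le C,\ \lambda^\top x_0=1\}.
$$

It is therefore at least some $c_1>0$, uniformly over the finitely many triples of contacts.

By (6), $\|T^\top\lambda\|\le2\varepsilon/\eta$. If $\eta\ge4\varepsilon/c_1$, then $\sigma_6\ge c_1/2$. We can then take for $d$ a bounded combination of the vectors $E_i^+,E_i^0$ with $i\le3$, and (6) gives $\|d\|_H^2\le C/(\eta\varepsilon)$. Otherwise, $d=A^+\dot x$ has $\|d\|_H\le C/\varepsilon\le C'/\sqrt{\eta\varepsilon}$. ∎

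**Lemma 5.** *Let $d$ be $H$-orthogonal to $\ker A$. For $i\ne j$, put $b=\min\{b_i,b_j\}$ and $\omega=\|A_id_i+A_jd_j\|$. Then*

$$
\|(d_i,d_j)\|\le C\min\big\{\omega/\sqrt b,\ \ \omega+\sqrt b\,\|d\|_H\big\}.
$$

*Proof.* The kernel of $[A_i,A_j]$ is spanned by $k=(M_i(r_j-r_i),-M_j(r_j-r_i))$. Write $(d_i,d_j)=w+\kappa k$ with $w\perp k$, so that $\|w\|\le C\omega$. Extend $w$ and $k$ by zeros, and assume $b=b_i$.

General position and compactness give $\operatorname{dist}(k_i,\mathbb RE_i^+)\ge c$. Thus (8) gives $\|k\|_H\ge c/\sqrt b$, while (6) gives $\|w\|_H\le\|w\|/b$. Since $k^\top Hd=0$,

$$
|\kappa|\le\|w\|_H/\|k\|_H\le C\omega/\sqrt b .
$$

Applying (8) to $d$ also gives $c|\kappa|\le\|w\|+C\sqrt b\,\|d\|_H$. Both bounds follow, using $b\le C$ for the first. ∎

## Appendix B. Proof of Theorem 1

By Remark 1, flat stances are covered by the general-position and tipping-edge cases.

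**Upper bounds.** Differentiate (2) and (5) in a unit direction $\dot x$:

$$
A\dot v=\dot x+\dot sx_0,\qquad \varepsilon H\dot v=-A^\top\dot\lambda,\qquad \dot\lambda^\top x_0=0 .
$$

Thus $\dot v$ is $H$-orthogonal to $\mathcal N=\{d:Ad\in\mathbb Rx_0\}$. It therefore minimizes $\|d\|_H$ subject to $Ad\in\dot x+\mathbb Rx_0$. Comparison with $A^+\dot x$ gives $\|\dot v\|_H\le C/\varepsilon$. Consequently,

$$
|\dot s|=|\varepsilon v^\top H\dot v-\lambda^\top\dot x|\le C,\qquad \|\dot v\|\le C/\varepsilon.
$$

Since $\mathcal X$ is convex, $g_\varepsilon$ has gain at most $C/\varepsilon$. Rescaling $\varepsilon$ and using Section 5.2 proves statement 1.

Now assume general position, and order the contacts so that $a_1\ge a_2\ge a_3=\eta\ge\cdots$. Lemma 4 and (8) give

$$
\|\dot v\|_H\le C/\sqrt{\eta\varepsilon},\qquad \|\dot v_i\|\le C\sqrt{\eta/\varepsilon}\quad(i\ge3).
$$

Because $\eta\ge\varepsilon/2$, the equation for $A\dot v$ yields $\|A_1\dot v_1+A_2\dot v_2\|\le C\sqrt{\eta/\varepsilon}$.

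Apply Lemma 5 to contacts 1 and 2. Use its first bound if $b\ge\eta$ and its second if $b<\eta$. In both cases $\|(\dot v_1,\dot v_2)\|\le C/\sqrt\varepsilon$, which proves statement 2.

**Lower bound.** Let contacts 1 and 2 form a tipping edge with unit direction $e$. For $i=1,2$, the projection of $\mathcal C_i$ along $e$ is a pointed planar cone. Hence some plane containing $e$ is tangent to $\mathcal C_i$ along a ray $\mathbb R_+q_i$, with $q_i$ not parallel to $e$. Let $\nu_i$ be its inward normal.

In the frame of Appendix A.1 adapted to this ray, the cone inequality is $\xi_0^2\le2\xi_+\xi_-$. It gives

$$
\operatorname{dist}(f,\mathbb Rq_i)^2\le C\|f\|\,\nu_i^\top f\qquad(f\in\mathcal C_i). \tag{9}
$$

It also gives points $q_i(\sigma)=q_i+\sigma e+O(\sigma^2)$ in $\mathcal C_i$ for small $\sigma$. Put

$$
y^1=(q_1(\sigma),q_2,0,\dots,0),\qquad y^2=(q_1,q_2(\sigma),0,\dots,0).
$$

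The force $\sigma e$ produces the same wrench at either contact. Hence $\|Gy^1-Gy^2\|\le C\sigma^2$, while $\|y^1-y^2\|\ge\sigma$.

Suppose that $y$ is feasible and $\|Gy-Gy^1\|\le\varepsilon$. Taking the torque about the tipping edge gives $\|f_i\|\le C\varepsilon$ for $i\ge3$. Thus, for some $\kappa$,

$$
(f_1,f_2)=(q_1(\sigma)+\kappa e,\ q_2-\kappa e)+O(\varepsilon).
$$

Then $\nu_2^\top f_2=O(\varepsilon)$, and (9) gives $|\kappa|\le C\sqrt\varepsilon$. So $\|y-y^1\|\le C\sqrt\varepsilon$, and the same argument applies to $y^2$.

Take $\sigma$ to be a large constant multiple of $\sqrt\varepsilon$. Every allocation $g$ with error at most $\varepsilon$ then satisfies

$$
\|g(Gy^1)-g(Gy^2)\|\ge\sqrt\varepsilon,\qquad \|Gy^1-Gy^2\|\le C\varepsilon. \tag{10}
$$

This proves statement 3.

**Attainment by SOC-Net.** One-hidden-layer $\tanh$ networks approximate any $C^1$ function and its first derivatives uniformly on compact sets (Hornik, 1991). Choose a backbone within $\varepsilon$ of $g_\varepsilon$ in this sense. Here the SOC-Net layer does not depend on $x$. It maps into $\mathcal S$, fixes $\mathcal S$, and is Lipschitz with constant at most the condition number of $M$ (Oh et al., 2026, Section 4). The resulting network has error $O(\varepsilon)$ and the asserted gain.

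**Exact allocation with a margin.** If $x\in\mathcal X_\gamma$, then $x-\gamma x_0/\|x_0\|\in\mathcal W$, so $\lambda^\top x\ge\gamma/\|x_0\|$. For $\varepsilon=\gamma/(p\|x_0\|)$, equation (7) gives $s\le0$. Thus $\phi_\varepsilon$ is feasible and exact on $\mathcal X_\gamma$, with the gain bounds above.

Conversely, choose $C_1$ so that the ball of radius $1/C_1$ about $x_0$ lies in $\mathcal W$. If $g$ is feasible and exact on $\mathcal X_\gamma$, then $x\mapsto2g(x/2+C_1\gamma x_0)$ is an allocation on $\mathcal X$ with error $O(\gamma)$ and no larger gain. The lower bounds follow. ∎

## Appendix C. Proof of Theorem 2

By Remark 1, assume that the contacts are the vertices of the support polygon.

### C.1 Three vertices

The lower bound $c\,\varepsilon^{1/2-\alpha}$ follows from (10), and it excludes exact allocations with exponent $\alpha>1/2$. The constant lower bound follows by comparing two fixed distinct wrenches.

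For the upper bound, let a prime denote $\varepsilon\,\partial/\partial\varepsilon$. Differentiating (2) and (5) gives

$$
Av'=s'x_0,\qquad A^\top\lambda'=\varepsilon H(v-v'),\qquad x_0^\top\lambda'=0 .
$$

So $v'$ is the $H$-orthogonal projection of $v$ onto $\mathcal N$. In particular, $\|v'\|_H\le\sqrt3$ and $|s'|=\varepsilon|v^\top Hv'|\le3\varepsilon$. By (5), $v$ is $H$-orthogonal to $\ker A$, and hence so is $v'$.

With three vertices, the normal loads are linear functions of the wrench, so $|v'_{i0}|\le C\varepsilon$. The first coordinate of $E_i^+$ is $1/\sqrt2$. Therefore (8) gives $\|v_i'\|\le C(\varepsilon+\sqrt{b_i})$.

Order the contacts so that $b_1\ge b_2\ge b_3$, and let $K$ be a large constant.

- Suppose $b_2\le K\varepsilon$. Then $v_2'$ and $v_3'$ are $O(\sqrt\varepsilon)$. Since $A_1$ is injective, so is $v_1'$.
- Suppose $b_2>K\varepsilon$. By (6), $\|z_1\|,\|z_2\|\le1/K$, so $z_{30}\ge1-2/K$. The vectors $\bar z_i$ are the values of one planar rigid velocity field at the contacts. Two values determine such a field, so $\|\bar z_3\|\le C/K$. For large $K$, we get $\varepsilon/a_3=z_{30}-\|\bar z_3\|\ge1/2$. Now (8) gives $\|v_3'\|\le C\varepsilon$. The first bound of Lemma 5 then gives $\|(v_1',v_2')\|\le C\varepsilon/\sqrt{b_2}\le C\sqrt\varepsilon$.

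In both cases $\|\partial\phi_\varepsilon/\partial\varepsilon\|\le C/\sqrt\varepsilon$. Hence $\|\phi_\varepsilon-\phi_t\|_\infty\le C\sqrt t$ for $\varepsilon\le t\le1$.

Let $t=\|x-x'\|$. If $t\le\varepsilon$, use the gain bound for $\phi_\varepsilon$. Otherwise compare with $\phi_{\min\{t,1\}}$ and use the gain bound for that map. This gives

$$
\|g_\varepsilon(x)-g_\varepsilon(x')\|\le C\min\{t/\sqrt\varepsilon,\ \sqrt t\,\},
$$

which proves the upper bound on $L_\alpha$. The uniform limit of $g_\varepsilon$ as $\varepsilon\to0$ is an exact allocation with Hölder exponent $1/2$.

### C.2 At least four vertices

The map $g_\varepsilon$ is uniformly bounded and has gain $O(\varepsilon^{-1/2})$, so $L_\alpha(\varepsilon)\le C\varepsilon^{-\alpha/2}$. It remains to find the two nearby wrenches.

**The load polytope.** Move the origin into the interior of the support polygon. This changes wrenches by a fixed invertible linear map. The polytope

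$$
\Delta=\Big\{N\ge0:\ \sum_iN_i=1,\ \sum_iN_ir_i=0\Big\}
$$

has dimension $p-3\ge1$. Call $\delta$ a *dependency* if $\sum_i\delta_i=0$ and $\sum_i\delta_ir_i=0$. For $u=(\cos\theta,\sin\theta)$ and $\xi=Ju$, put

$$
Q_\delta(\theta)=\sum_i\delta_i(\xi^\top r_i)^2 .
$$

No three contacts are collinear, so every edge direction $\delta$ of $\Delta$ is a dependency supported on exactly four contacts. These form a convex quadrilateral. Thus $\delta$ is proportional to the difference of two probability vectors, one on each diagonal, whose common mean is the crossing point. Comparing their variances gives

$$
Q_\delta(\theta)=(\xi^\top q_+)^2-(\xi^\top q_-)^2,
$$

with linearly independent $q_\pm$ along the diagonals. Hence $Q_\delta$ takes both signs and has only simple zeros.

**Distant centers of rotation.** Take $o=-Ru$ in Section 3.1, with $R$ large, and write $x(N,\theta)$ for the sliding wrench. Taylor expansion in $1/R$ gives

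$$
d_i=R+u^\top r_i+\frac{(\xi^\top r_i)^2}{2R}+O(R^{-2}),\qquad e_i=u+\frac{\xi^\top r_i}{R}\,\xi+O(R^{-2}).
$$

The remainders and their $\theta$-derivatives obey these bounds uniformly in $\theta$. For a bounded dependency $\delta$, put $D_\delta(\theta)=\sum_i\delta_id_i$. Then

$$
D_\delta=\frac{Q_\delta}{2R}+O(R^{-2}),\qquad \sum_i\delta_ie_i=O(R^{-2}),\qquad \sum_i\delta_i\,r_i^\top e_i=2D_\delta+O(R^{-2}).
$$

The horizontal force of $x(N,\theta)$ is $\mu J\sum_iN_ie_i$, and its vertical torque is $\mu\sum_iN_ir_i^\top e_i$. Its other components are constant on $\Delta$. Therefore, for $N,N'\in\Delta$,

$$
\|x(N,\theta)-x(N',\theta)\|\le C\big(|D_{N-N'}(\theta)|+R^{-2}\big). \tag{11}
$$

Also, $x(N,\cdot)$ is $C$-Lipschitz.

**A switch between nearby wrenches.** Call $\theta$ *good* if $|D_\delta(\theta)|\ge R^{-3}$ for every unit edge direction $\delta$. The functions $2RD_\delta$ converge in $C^1$ to $Q_\delta$, whose zeros are simple. Thus the angles that are not good have total measure $O(R^{-2})$. At a good angle, $\sum_id_iN_i$ has a unique maximizer $N(\theta)$ on $\Delta$, which is a vertex.

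This vertex is not the same at all good angles. Given any vertex, choose an edge direction $\delta$ leaving it. Then choose an angle at which $Q_\delta>0$ and none of the edge functions $Q$ vanishes. For large $R$, that angle is good and the vertex is not optimal there.

Join two good angles with different maximizers by a chain of good angles with steps $O(R^{-2})$. Some consecutive pair $\theta,\theta'$ has $N:=N(\theta)\ne N':=N(\theta')$. The function $D_{N-N'}$ vanishes somewhere between them. Applying (11) at that zero gives

$$
\|x(N,\theta)-x(N',\theta')\|\le CR^{-2}. \tag{12}
$$

**The allocation must follow the switch.** Let $g$ have error at most $\varepsilon$, and let $\widetilde N$ be its normal loads at $x(N,\theta)$. The functional $\tau_o$ has norm $O(R)$, so (1) gives

$$
\sum_id_i(N_i-\widetilde N_i)\le CR\varepsilon .
$$

The distance to a fixed nonempty polyhedron is at most a constant times the constraint violation (Hoffman, 1952). Hence $\widetilde N$ is within $C\varepsilon$ of some $\widehat N\in\Delta$. Since $d_i=O(R)$, the last inequality also holds for $\widehat N$.

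The vector $\widehat N-N$ is a nonnegative combination of the unit edge directions leaving $N$. Along each of them, the objective decreases at rate at least $R^{-3}$. Thus $R^{-3}\|\widehat N-N\|\le CR\varepsilon$, and so

$$
\|\widetilde N-N\|\le CR^4\varepsilon .
$$

The same bound holds at $x(N',\theta')$.

Choose $R$ so that $CR^4\varepsilon$ is one quarter of the least distance between vertices of $\Delta$. The loads of $g$ at the two wrenches then differ by at least a constant, while (12) bounds the distance between the wrenches by $C\sqrt\varepsilon$. This gives $L_\alpha(\varepsilon)\ge c\,\varepsilon^{-\alpha/2}$.

An exact allocation admits such a pair for every small $\varepsilon$, so it is not uniformly continuous. Since $\mathcal X$ is compact, it is not continuous. ∎

## Appendix D. Proof of Theorem 3

Use the notation of Section 5.1 and the constant $C_1$ from Appendix B. For $\sigma=K\sqrt\gamma$, define

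$$
x^a=x^+(\sigma)+C_1\gamma x_0,\qquad y^b=\tfrac12y^+(2\sigma)+\tfrac12y^-(0)+C_1\gamma y_0,\qquad x^b=Gy^b .
$$

For small $\gamma$, both wrenches lie in $\mathcal X_\gamma$. They differ only in the vertical torque, and

$$
\|x^a-x^b\|=\mu\rho\,\Big|\sqrt{1-\sigma^2}-\tfrac12\sqrt{1-4\sigma^2}-\tfrac12\Big|=O(\sigma^2).
$$

Fix $K$ so large that (4) gives $m(y)\le1/8$ for all $y\in\mathcal S(x^a)$. Then $\|x^a-x^b\|=O(\gamma)$. Since $\mathcal P(x^b,y^b)=y^b$ and $m(y^b)\ge1/2$, statement 1 follows.

For statement 2, put $x^*=x^+(0)=x^-(0)$. At this wrench, (1) holds with equality for $o=0$, so the loads determine the tangential forces. The zero horizontal torques make opposite loads equal. Thus $\mathcal S(x^*)$ is the segment from $y^+(0)$ to $y^-(0)$, parameterized by $m\in[0,1]$.

The squared distance to $f(x^*)$ is strictly convex along this segment. After exchanging the roles of the diagonals if necessary, its minimizer has $m\ge1/2$. Every point of the segment with $m<1/2$ is then farther from $f(x^*)$ than the midpoint.

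As $\gamma\to0$, we have $x^b\to x^*$, and $y^b\in\mathcal S(x^b)$ tends to that midpoint. The projections $\mathcal P(x^b,f(x^b))$ are bounded. Each of their limit points lies in $\mathcal S(x^*)$ and is no farther from $f(x^*)$ than the midpoint, so it has $m\ge1/2$.

Therefore, for small $\gamma$, the projected backbone has $m\ge3/8$ at $x^b$ and $m\le1/8$ at $x^a$. Its gain on $\mathcal X_\gamma$ is at least $c/\gamma$. ∎
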